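# Pacing and the Limits of Reoptimization Under Gaussian Demand

Claude

*Autonomous unpublished manuscript*

We study the dynamic allocation model of Ciocan and Farias, in which demand rates are positive parts of continuous Gaussian processes with nonnegative drifts. All guarantees below are limits under frequent reoptimization. For constant drifts and nondecreasing concave variances, those authors proved that reoptimization earns a fraction 0.342 of the hindsight optimum. We show that its exact worst-case ratio is 0.40506…. Releasing inventory at a nonuniform pace, still with no knowledge of the demand law, earns 0.418 of the larger fluid bound. No policy can guarantee 0.4215 of that bound, and no online policy can guarantee more than 1/2 of the hindsight optimum. For known time-varying drifts and unknown nondecreasing concave variances, we raise the guarantee from 0.203 to 0.238 and show that it cannot exceed 1/4. For known expected demand rates and arbitrary variances, we determine the best online ratio exactly; it is approximately 0.4215.

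*Key words:* reoptimization; pacing; competitive analysis; revenue management

## 1. Introduction

A seller holds fixed stocks of several resources and faces streams of demand whose rates fluctuate at random. Each unit of demand is either lost or routed at once along an edge of a bipartite graph, where it earns a price and uses resources. Two standard instances are the following.

(i) *Network revenue management.* The streams are requests for itineraries, and the resources are seats on flight legs.

(ii) *Display advertising.* The streams are types of impressions, and the resources are advertisers' budgets.

Ciocan and Farias [8] analyze a rule that needs no demand model: suppose that the current rates will persist, solve the resulting linear program, and repeat. Their main theorem concerns Gaussian rates with constant drifts and nondecreasing concave variances. It shows that the rule earns at least 0.342 of the expected hindsight optimum, whatever the volatility and correlations. For known time-varying drifts, a variant earns 0.203. We ask how well this rule really performs, whether another rule does better with the same information, and what no rule can achieve.

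### 1.1. Contributions

Throughout, demand rates are positive parts of continuous Gaussian processes with nonnegative drifts, and guarantees hold as the reoptimization frequency tends to infinity. A *concave variance* is always also nondecreasing.

(i) *The exact ratio of reoptimization.* For constant drifts and concave variances, the worst-case ratio of the rule in [8] is $\rho=0.40506\ldots$ (Theorems 3.1 and 3.3). We also find its exact first-order loss at low volatility.

(ii) *A better scheme with the same information.* Under the same assumptions, releasing inventory at a rate proportional to $t^{1/4}$ earns more than $0.4182$ of the fluid bound (Theorem 3.2). Against that bound even a clairvoyant cannot guarantee more than a constant $\kappa\approx0.4215$, so the scheme's guarantee is within one percent of the best possible.

(iii) *Forecasts.* Known drifts yield $0.238$ when variances are concave. Known expected rates yield $\kappa$ for arbitrary variances (§4).

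(iv) *Limits on all online policies.* We prove an impossibility result for each of the three settings (§5).

The table gives the resulting fractions of the hindsight optimum.

| Drift | Variance | Policy knows | In [8] | Here | No online policy exceeds |
|---|---|---|---|---|---|
| constant | concave | nothing | 0.342 | 0.418 | 1/2 |
| arbitrary | concave | drifts | 0.203 | 0.238 | 1/4 |
| arbitrary | arbitrary | expected rates | – | $\kappa$ | $\kappa$ |

The last row is tight. We do not close the gaps in the first two rows.

### 1.2. Literature review

*Reoptimization under large shocks.* The constant 0.342 comes from an estimate of Chen and Farias [7] for single-product pricing, which [8] carries over to networks. We know of no later improvement for this model. From [8] we take the balancing property, the source-by-source decomposition of the linear program, and the division of inventory between a forecast and a reoptimized component. Bateni et al. [5] obtain 0.64 in a related Gaussian model with a different objective, proportional fairness.

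*Fluid models.* With known rates and small shocks, re-solving can achieve bounded loss [6, 10]. Under general high-variance demand, the fluid bound can be arbitrarily loose [1]. Our scheme for known expected rates is a version of the classical partitioned allocation (see [9]). Its analysis is routine, and the contribution there is the matching impossibility result.

*Online algorithms.* Dual methods have small regret on stationary or ergodic inputs [4], but we assume neither. Balseiro et al. [3] use nonuniform spending targets to hedge against an unknown horizon. Our pace hedges against unknown growth in variance. The instances of §5 adapt the disjoint-sets construction of Babaioff et al. [2] to divisible flows and Gaussian rates.

## 2. Model

*System.* Time is scaled to $[0,1]$. Source $i$ receives demand at rate $\Lambda_{i,t}$. Edge $e$ joins source $i(e)$ to a sink. A unit of flow on $e$ earns $p_e\ge0$ and uses resources $A_e\in\mathbb R_+^K$. The matrix $A$ has columns $A_e$, and the initial inventory is $x_0>0$.

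*Control.* At each time $t_j=j/N$, the policy selects fractions $z_e\ge 0$ with $\sum_{e:i(e)=i}z_e\le1$ for every $i$. Until $t_{j+1}$, edge $e$ is offered flow at rate $z_e\Lambda_{i(e),t}$. We describe the control by its *plan* $y^j_e=z_e\Lambda_{i(e),t_j}$. Every nonnegative vector that respects the current demand rates is the plan of some control.

*Dynamics.* Offered flow depletes each resource until that resource is exhausted. An edge earns revenue as long as none of its resources is exhausted. We write $J_N^\pi$ for the revenue of policy $\pi$, and set $J^\pi=\liminf_N\mathbb E J_N^\pi$.

### 2.1. The demand processes

**Assumption 2.1.** $\Lambda_{i,t}=X_{i,t}^+$, where $X$ is a Gaussian process with continuous paths. The *drift* $\lambda_{i,t}=\mathbb EX_{i,t}$ is nonnegative.

**Assumption 2.2.** Each $\sigma_{i,t}^2=\operatorname{Var}X_{i,t}$ is nondecreasing and concave in $t$.

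Assumption 2.1 is in force throughout. Together the two assumptions describe the family in [8], except that we allow zero drift. Our hard instances can all be given positive drift.

Let $m_{i,t}=\mathbb E\Lambda_{i,t}$. The functions $\lambda,\sigma,m$ are continuous in $t$, and $\bar\lambda,\bar\sigma,\bar m$ denote their integrals over $[0,1]$. Let $Z$ be standard normal, with density $\varphi$ and upper tail $\bar\Phi$. Put $c=(2\pi)^{-1/2}$ and $\xi=Z^+/c$, so that $\mathbb E\xi=1$. Define
$$
g(r)=\mathbb E\min\{\xi/r,1\}=\int_0^1\bar\Phi(cru)\,du\quad(r>0),\qquad \kappa=g(1).
$$
The function $g$ is decreasing and convex, because $\bar\Phi$ is so on $[0,\infty)$. Finally, define
$$
\rho=\int_0^1\mathbb E\min\{\tfrac32\sqrt t\,\xi,1\}\,dt .
$$
Appendix C evaluates these constants.

The next two lemmas are proved in Appendix A. The first is a form of the cut criterion of Karlin and Novikoff [11].

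**Lemma 2.1.** *Let $U$ be a real random variable, and let $F(U)$ and $H(U)$ have the same finite mean. Suppose that $F$ is nondecreasing, that $F(u)\ge H(u)$ for $u\le u_0$, and that $F(u)\le H(u)$ for $u>u_0$. Then $\mathbb E\min\{F(U),q\}\ge\mathbb E\min\{H(U),q\}$ for every $q$.*

**Lemma 2.2.**

(i) *For all $q\ge0$, $\ \mathbb E\min\{\Lambda_{i,t},q\}\ge\mathbb E\min\{m_{i,t}\xi,q\}$.*

(ii) *If the drift is constant and Assumption 2.2 holds, then $m_{i,s}\le m_{i,t}\le\sqrt{t/s}\,m_{i,s}$ for $0<s\le t$.*

## 3. Reoptimization without forecasts

### 3.1. The two schemes

For $u,x\ge0$, define
$$
V(u,x)=\max\Big\{p\cdot y:\ y\ge0,\ Ay\le x,\ \sum_{e:i(e)=i}y_e\le u_i\ \ \forall i\Big\}.
$$
By duality, $V$ is a minimum of finitely many linear functions with nonnegative coefficients. It is therefore continuous, nondecreasing and concave. Splitting each $y_e$ in the ratio $u_{i(e)}:u'_{i(e)}$ shows that
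$$
V(u+u',x)\le V(u,x)+V(u',x). \tag{1}
$$

> **Reoptimization, R (the rule of [8]).** At $t_j$, use an optimal plan for $V(\Lambda_{t_j},b_j)$, where $b_j$ is the remaining inventory divided by $1-t_j$.

> **Paced reoptimization, P.** At $t_j$, use an optimal plan for $V(\Lambda_{t_j},w_{t_j}x_0)$, where $w_t=\frac54t^{1/4}$.

Ties are broken by any measurable rule. Note that $\int_0^1w_t\,dt=1$.

The choice of pace has a simple explanation. By Lemma 2.2(ii), the growth of an expected rate lies between $t^0$ and $t^{1/2}$. Uniform spending suits one extreme, while P takes the geometric midpoint.

### 3.2. Two upper bounds

Let $D=\int_0^1\Lambda_t\,dt$. The *hindsight optimum* and the *fluid bound* are
$$
J^{\rm UB}=\mathbb EV(D,x_0),\qquad J^{\rm F}=V(\bar m,x_0).
$$
The total paid flow of any policy is feasible for $V(D,x_0)$, so $J^\pi\le J^{\rm UB}$. Jensen's inequality gives $J^{\rm UB}\le J^{\rm F}$. We prove guarantees against $J^{\rm F}$, so they also hold against $J^{\rm UB}$, the benchmark of [8].

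### 3.3. Sample-path properties

Fix a sample path. Let $\epsilon_N$ be the largest oscillation of a demand rate within a control interval. Then $\epsilon_N\to0$, and the flow rate offered to any edge is within $\epsilon_N$ of its plan. The following lemmas are proved in Appendix B.

**Lemma 3.1.** *Suppose that the plans satisfy $Ay^j\le b(t_j)$ and $p\cdot y^j=r(t_j)$, where $b$ and $r$ are continuous on $[0,1]$, do not depend on $N$, and $\int_0^1b\le x_0$. Then $J_N\to\int_0^1r$.*

**Lemma 3.2 (balancing, after [8]).** *Under R, fix $\tau<1$. For large $N$, no resource is exhausted by time $\tau$, and whenever $t_{j+1}\le\tau$,*
$$
b_{j+1}=b_j+\frac{b_j-Ay^j+\delta_j}{N(1-t_{j+1})},\qquad |\delta_j|\le\epsilon_NA\mathbf 1. \tag{2}
$$
*Moreover, $\liminf_NJ_N^{\rm R}\ge\int_0^1V(\Lambda_t,x_0)\,dt$.*

### 3.4. A decomposition and two scalar estimates

Let $y^*$ be optimal for $V(\bar m,x_0)$, and let $r_i=\sum_{e:i(e)=i}p_ey_e^*$, so that $\sum_ir_i=J^{\rm F}$. Sources with $\bar m_i=0$ have $r_i=0$ and are omitted. Put $f_{i,t}=m_{i,t}/\bar m_i$.

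**Lemma 3.3.** *For every $t$ and $q\ge0$,*
$$
\mathbb EV(\Lambda_t,qx_0)\ \ge\ \sum_ir_i\,\mathbb E\min\{\Lambda_{i,t}/\bar m_i,q\}\ \ge\ \sum_ir_i\,\mathbb E\min\{f_{i,t}\xi,q\}.
$$

*Proof.* The vector with entries $y_e^*\min\{\Lambda_{i(e),t}/\bar m_{i(e)},q\}$ is feasible for $V(\Lambda_t,qx_0)$. The second inequality is Lemma 2.2(i). ∎

**Lemma 3.4.** *Let $f\ge0$ be continuous, with $\int_0^1f=1$ and $f_s\le f_t\le\sqrt{t/s}\,f_s$ for $0<s\le t\le1$. Then*

(i) $\displaystyle\int_0^1\mathbb E\min\{f_t\xi,1\}\,dt\ge\rho$;

(ii) $\displaystyle\int_0^1\mathbb E\min\{f_t\xi,\nu w_t\}\,dt\ge\nu\,g(25\nu/24)$ *for every $\nu>0$.*

*Proof.* (i) The functions $f_t$ and $\frac32\sqrt t$ have the same integral, and their ratio is nonincreasing. So $f$ lies above $\frac32\sqrt t$ up to some time and below it afterwards. Condition on $\xi>0$, and apply Lemma 2.1 with $U$ uniform on $(0,1]$ and $q=1/\xi$.

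(ii) The hypotheses make $f$ positive on $(0,1]$. Put $Q_t=w_t/f_t$, and let $S,T$ be independent with density $w$. By Jensen's inequality, the left side is
$$
\nu\,\mathbb E\,g(\nu Q_S)\ge\nu\,g(\nu\,\mathbb EQ_S).
$$
It remains to show that $\mathbb EQ_S\le25/24$.

For $s<t$, the growth condition places $Q_t/Q_s$ between $(t/s)^{-1/4}=w_s/w_t$ and $(t/s)^{1/4}=w_t/w_s$. Hence
$$
\frac{Q_t}{Q_s}+\frac{Q_s}{Q_t}\le\frac{w_t}{w_s}+\frac{w_s}{w_t}.
$$
Also, $\mathbb E[1/Q_T]=\int_0^1f=1$ and $\mathbb E[1/w_T]=1$. Therefore
$$
\mathbb EQ_S=\tfrac12\mathbb E\Big[\frac{Q_S}{Q_T}+\frac{Q_T}{Q_S}\Big]
\le\tfrac12\mathbb E\Big[\frac{w_S}{w_T}+\frac{w_T}{w_S}\Big]
=\int_0^1w_t^2\,dt=\frac{25}{24}.\qquad∎
$$

### 3.5. Performance guarantees

**Theorem 3.1.** *Suppose that the drifts are constant and Assumption 2.2 holds. Then*
$$
J^{\rm R}\ge\rho\,J^{\rm F},\qquad\rho=0.40506\ldots.
$$
*If also $\sigma_{i,t}\le\sqrt{2\pi}B\lambda_i$ for all $i,t$, then $J^{\rm R}\ge\max\{\rho,1-B\}\,J^{\rm F}$.*

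*Proof.* Lemma 3.2 and Fatou's lemma give $J^{\rm R}\ge\int_0^1\mathbb EV(\Lambda_t,x_0)\,dt$. By Lemma 2.2(ii), each $f_i$ satisfies the hypotheses of Lemma 3.4. Lemmas 3.3 and 3.4(i) now give the first claim.

For the second claim, $\bar m_i\ge\lambda_i$ implies
$$
\mathbb E\min\{\Lambda_{i,t},\bar m_i\}\ge\mathbb E\min\{\Lambda_{i,t},\lambda_i\}=m_{i,t}-c\sigma_{i,t}\ge m_{i,t}-B\bar m_i .
$$
Integrate over $t$ and use the first inequality of Lemma 3.3. ∎

For comparison, the low-volatility guarantee in [8, Theorem 3.3] is $1-1.853B+o(B)$.

**Theorem 3.2.** *Suppose that the drifts are constant and Assumption 2.2 holds. Then*
$$
J^{\rm P}\ge g(25/24)\,J^{\rm F}\ge0.4182\,J^{\rm F}.
$$

*Proof.* Lemmas 2.2(ii), 3.3 and 3.4(ii) give, for every $\nu>0$,
$$
\int_0^1\mathbb EV(\Lambda_t,\nu w_tx_0)\,dt\ge\nu\,g(25\nu/24)\,V(\bar m,x_0). \tag{3}
$$
By Lemma 3.1 with $b(t)=w_tx_0$, the revenue of P converges on every path to $\int_0^1V(\Lambda_t,w_tx_0)\,dt$. Apply Fatou's lemma and (3) with $\nu=1$. ∎

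**Remark 3.1.** Pacing has a cost at low volatility. For constant deterministic demand, P guarantees only $\int_0^1\min\{1,w_t\}\,dt\approx0.918$, whereas R is optimal.

### 3.6. Sharpness of the guarantees

**Theorem 3.3.** *Among instances with constant drifts that satisfy Assumption 2.2, the following hold.*

(i) *The infimum of $J^{\rm R}/J^{\rm UB}$ is $\rho$. One resource and two sources suffice to approach it.*

(ii) *Under the restriction $\sigma_{i,t}\le\sqrt{2\pi}B\lambda_i$, that infimum is $1-B+o(B)$ as $B\to0$.*

(iii) *Some instance has $J^{\rm UB}=\kappa J^{\rm F}$.*

(iv) *If the pace in P is replaced by any continuous $w\ge0$ with integral one, the infimum of $J^{\rm P}/J^{\rm UB}$ is at most $\kappa$.*

*Proof.* All instances below have one resource, and one edge of unit consumption per source. Let $U$ be a stationary Gaussian process with mean zero and covariance $e^{-|t-s|}$.

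For (i) and (ii), the lower bounds are Theorem 3.1. For the upper bounds, give source 1 price one and $X_{1,t}=\lambda+\sigma_tU_{\gamma t}$, and set $x_0=\bar m_1$. Give source 2 price $\eta\in(0,1)$ and constant demand $x_0+1$. Its role is to absorb the inventory that source 1 leaves unused.

As $\gamma\to\infty$, the covariance of $\Lambda_{1,s}$ and $\Lambda_{1,t}$ tends to zero for $s\ne t$. Dominated convergence gives $\operatorname{Var}D_1\to0$, and hence
$$
J^{\rm UB}\ge\mathbb E\min\{D_1,x_0\}\longrightarrow x_0 .
$$

Now fix $\gamma$, a sample path, and $\tau<1$. While $b_j\le x_0+1$, the plan of R satisfies $Ay^j=b_j$ and $y_1^j=\min\{\Lambda_{1,t_j},b_j\}$. Induction in (2) shows that, for large $N$, we have $|b_j-x_0|\le2\epsilon_N/(1-\tau)$ whenever $t_j\le\tau$. Thus
$$
\limsup_NJ_N^{\rm R}\le\eta x_0+\int_0^\tau\min\{\Lambda_{1,t},x_0\}\,dt+\int_\tau^1\Lambda_{1,t}\,dt .
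$$
Let $\tau\to1$ and take expectations, using $J_N^{\rm R}\le x_0$. Then let $\gamma\to\infty$ and $\eta\to0$. The infimum of the ratio is at most
$$
\int_0^1\mathbb E\min\{\Lambda_{1,t}/\bar m_1,1\}\,dt. \tag{4}
$$
For $\lambda=0$ and $\sigma_t=\sqrt t$, this equals $\rho$. For $\lambda=1$ and $\sigma_t=\sqrt{2\pi}B$, we have $\bar m_1=1+o(B)$ and $\mathbb E\min\{\Lambda_{1,t},1\}=\bar m_1-B$. In that case (4) equals $1-B+o(B)$.

For (iii), take one source with price one, $X_t\equiv Z$ and $x_0=c$. Then $J^{\rm F}=c$ and $J^{\rm UB}=\mathbb E\min\{Z^+,c\}=\kappa c$.

For (iv), change the process in (iii) to $X_t=U_{\gamma t}$. Lemma 3.1 and concavity give
$$
J^{\rm P}=\int_0^1\mathbb E\min\{Z^+,cw_t\}\,dt\le\kappa c,
$$
while $J^{\rm UB}\to c$ as $\gamma\to\infty$. ∎

The bounds in this proof vary continuously with the drift, so small positive drifts approach the same constants. In (i), the policy that simply accepts source 1 earns $\mathbb E\min\{D_1,x_0\}$. So $\rho$ is also the exact ratio of R against the best online policy.

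## 4. Schemes that use forecasts

### 4.1. Known drifts

The drifts may now vary with time and are known to the policy. The variances are unknown. As in [8], we divide the inventory between two components. Unlike that scheme, ours lets the second component use all demand above the first component's target rate.

> **Scheme P-β.** Put $\beta=11/23$ and $\nu=12/23$. Let $y^\circ$ be optimal for $V(\bar\lambda,x_0)$. At each control time $t$, use the sum of two plans:
>
> 1. the plan with entries $y_e^\circ\min\{\Lambda_{i(e),t},\beta\lambda_{i(e),t}\}/\bar\lambda_{i(e)}$, where $0/0=0$;
> 2. an optimal plan for $V\big((\Lambda_t-\beta\lambda_t)^+,\nu w_tx_0\big)$.

**Theorem 4.1.** *Under Assumption 2.2, with arbitrary known nonnegative drifts, $J^{\text{P-}\beta}\ge0.238\,J^{\rm F}$.*

*Proof.* Together the plans use at most
$$
\min\{\Lambda_{i,t},\beta\lambda_{i,t}\}+(\Lambda_{i,t}-\beta\lambda_{i,t})^+=\Lambda_{i,t}
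$$
of source $i$. Their resource use is at most
$$
b(t)=\beta\sum_eA_ey_e^\circ\frac{\lambda_{i(e),t}}{\bar\lambda_{i(e)}}+\nu w_tx_0,
$$
and $\int_0^1b\le x_0$. By Lemma 3.1 and Fatou's lemma, it suffices to bound the expected planned revenue.

Since $X_{i,t}\ge\lambda_{i,t}$ with probability at least $1/2$, the first plan earns at least $\frac\beta2V(\bar\lambda,x_0)$.

For the second plan, note that $(\Lambda_t-\beta\lambda_t)^+\ge(X_t-\lambda_t)^+$. The process $X-\lambda$ has zero drift and satisfies Assumption 2.2, and its positive part has expected total $c\bar\sigma$. Applying (3) to this process shows that the second plan earns at least $\nu g(25\nu/24)\,V(c\bar\sigma,x_0)$.

Both coefficients exceed $0.238$ (Appendix C). Finally, $\bar m\le\bar\lambda+c\bar\sigma$, so (1) gives $J^{\rm F}\le V(\bar\lambda,x_0)+V(c\bar\sigma,x_0)$. ∎

### 4.2. Known expected rates

Suppose instead that the policy knows $m_{i,t}$. Let $y^*$ be as in §3.4. At each control time $t$, scheme M uses the plan with entries $y_e^*\min\{\Lambda_{i(e),t},m_{i(e),t}\}/\bar m_{i(e)}$.

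**Theorem 4.2.** *Under Assumption 2.1 alone, $J^{\rm M}\ge\kappa J^{\rm F}$.*

*Proof.* Lemma 3.1 applies with $b(t)=\sum_eA_ey_e^*f_{i(e),t}$. By Lemma 2.2(i), $\mathbb E\min\{\Lambda_{i,t},m_{i,t}\}\ge\kappa m_{i,t}$. Integrate over $t$, sum over edges, and apply Fatou's lemma. ∎

## 5. Limits on all online policies

In this section we give the policy more power. Let $\mathcal F_t$ be generated by an independent random seed and the untruncated path of $X$ up to time $t$. An *online policy* selects continuous, nondecreasing, adapted cumulative flows $Y_{e,t}$, starting from zero. On every interval, the flow out of a source is at most its demand. The policy must satisfy $AY_1\le x_0$, and it earns $p\cdot Y_1$. The paid flows of every policy in §2 have this form.

Our instances use zero drifts, but this is inessential. Adding $\eta>0$ to every coordinate of $X$ leaves the information unchanged and cannot lower $J^{\rm UB}$. Scaling the flows of source $i$ by $X_{i,t}^+/(X_{i,t}+\eta)^+$ converts a policy for the shifted instance into one for the original, at a loss of $O(\eta)$.

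### 5.1. Networks that force commitment

Give each edge a size $d_e>0$. For every way of selecting one edge $e_a$ into each sink $a$, create a resource with the constraint $\sum_aY_{e_a,1}/d_{e_a}\le1$. Define the *commitment* to sink $a$ by
$$
u_a(t)=\max_{e\text{ into }a}Y_{e,t}/d_e .
$$
Each $u_a$ is adapted and nondecreasing. The resource constraints say exactly that
$$
\sum_au_a(1)\le1. \tag{5}
$$

**Lemma 5.1.** *Fix times $s_0<\dots<s_n$ and an event $H$. For each sink $a$, consider unit-size edges $e(a,1),\dots,e(a,n)$ into $a$, and events $B_{a,j}$ with $\mathbb P(B_{a,j}\mid\mathcal F_{s_{j-1}})\le1/n$. Suppose that, on $H$, edge $e(a,j)$ carries no flow after $s_j$, and carries none at all unless $B_{a,j}$ occurs. Then*
$$
\mathbb E\Big[\mathbf 1_H\sum_{a,j}Y_{e(a,j),1}\Big]\le2 .
$$

*Proof.* We have
$$
\mathbf 1_HY_{e(a,j),1}\le\mathbf 1_{B_{a,j}}u_a(s_{j-1})+\big(u_a(s_j)-u_a(s_{j-1})\big).
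$$
By (5), the first terms have total expectation at most $n\cdot(1/n)$. The second terms sum to at most one. ∎

### 5.2. Constant drifts

**Theorem 5.1.** *For every $\epsilon>0$, there is an instance with constant drifts and constant variances on which every online policy, even one that knows the demand law, earns at most $(\frac12+\epsilon)J^{\rm UB}$ in expectation.*

*Proof.* Fix $n\ge2$ and put $s_j=\frac12+\frac j{2n}$ for $0\le j\le n$. Choose $\theta\in(0,\pi/2)$ so small that $\bar\Phi((\cot\theta)/n)\le1/n$. Let $\theta_j:[0,1]\to[0,\theta]$ be continuous and positive exactly on $(s_{j-1},s_j)$. With independent standard normals $G$ and $Z_{\ell,j}$, define
$$
W_{\ell,j,t}=G\cos\theta_j(t)+Z_{\ell,j}\sin\theta_j(t),\qquad \ell\in[L],\ j\in[n].
$$
These processes have mean zero and variance one. Source $(\ell,j)$ has demand $W_{\ell,j,t}^+$ and a unit-size edge of price $1/n$ into sink $\ell$.

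*Hindsight.* Call $\ell$ *good* if $\int_{s_{j-1}}^{s_j}W_{\ell,j,t}^+\,dt\ge2$ for all $j$. Given $G$, the indices $\ell$ are good independently, with a common positive probability. Choose $L$ so that some $\ell$ is good with probability at least $1-1/n$. Filling a good sink earns one, so $J^{\rm UB}\ge1-1/n$.

*Online policies.* Let $H=\{G<-1/n\}$. On $H$, source $(\ell,j)$ has demand only during $(s_{j-1},s_j)$, and only if $Z_{\ell,j}>(\cot\theta)/n$. The latter event is independent of $\mathcal F_{s_{j-1}}$ and has probability at most $1/n$. By Lemma 5.1, the event $H$ contributes at most $2/n$ to expected revenue.

Revenue never exceeds one, by (5), and $\mathbb P(H^c)\le\frac12+\frac1n$. So expected revenue is at most $\frac12+\frac3n$. Take $n$ large. ∎

### 5.3. Known drifts

A second factor of two can be forced when the variances are unknown. The next construction hides the best sink until half of its value has expired.

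**Theorem 5.2.** *For every $\epsilon>0$, there are a network, a drift function, and finitely many demand laws with that drift, all satisfying Assumption 2.2, such that the following holds. Every online policy that is not told which law applies earns at most $(\frac14+\epsilon)J^{\rm UB}$ in expectation under one of them.*

*Proof.* Keep $n,L,s_j,W,G$ and $H$ from the preceding proof. The laws are indexed by $h\in[n]^n$.

Set $\tau_n=(n^{n+1}L)^{-2}<1/2$. For $j=n,\dots,1$, choose a continuous function $\lambda_j\ge0$ with integral 2, supported in $[\tau_j/2,\tau_j]$. Then choose $\tau_{j-1}\in(0,\tau_j/2)$ so small that
$$
n^{-2}\sqrt{\tau_j/(2\tau_{j-1})}\ \ge\ \max_t\lambda_j(t). \tag{6}
$$

There are two kinds of sources.

- An *early* source $(j,v)$, with $j,v\in[n]$, has
$$
X_t=\lambda_j(t)+\frac Gn\times\begin{cases}\sqrt{\min\{t/\tau_{j-1},1\}},&v=h_j,\\[2pt] \sqrt{t/\tau_{j-1}},&v\ne h_j.\end{cases}
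$$
- A *late* source $(k,\ell,j)$, with $k\in[n]^n$, $\ell\in[L]$ and $j\in[n]$, has
$$
X_t=W_{\ell,j,t}\times\begin{cases}\sqrt t,&k=h,\\[2pt] \sqrt{\min\{t,\tau_n\}},&k\ne h.\end{cases}
$$

For each $j$, sink $(k,\ell)$ has an early edge from $(j,k_j)$ and a late edge from $(k,\ell,j)$. All edges have size one and price $1/(2n)$. The network and the drifts do not depend on $h$, and all variances are nondecreasing and concave.

*Hindsight.* Suppose that $|G|\le n$ and $\ell$ is good. Source $(j,h_j)$ has total demand at least $2-|G|/n\ge1$, and source $(h,\ell,j)$ has at least $2/\sqrt2$. So sink $(h,\ell)$ can be filled. Hence $J^{\rm UB}\ge1-2/n$ for every $h$.

*Information.* Draw $h$ uniformly, independently of everything else. Up to time $\tau_{j-1}$, the path of $X$ depends only on $G$ and $h_1,\dots,h_{j-1}$. Thus $h_j$ is independent of $\mathcal F_{\tau_{j-1}}$. Also, $Z_{\ell,j}$ is independent of $\mathcal F_{s_{j-1}}$.

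*Flow on $H$.* By (6), early sources with $v\ne h_j$ have no demand at all. Source $(j,h_j)$ has none after $\tau_j$. Apply Lemma 5.1 to the early edges, with times $\tau_j$ and events $\{k_j=h_j\}$. Apply it to the late edges as in Theorem 5.1. The event $H$ contributes at most 4 to the expected total flow.

*Flow on $H^c$.* Divide the edges into three groups.

1. The early edges of sinks with $k\ne h$ and the late edges of sinks with $k=h$ include only $n$ edges per sink. By (5), they carry at most $n$ in total.
2. The late edges of sinks with $k\ne h$ have expected total demand at most $n^{n+1}L\sqrt{\tau_n}=1$.
3. It remains to bound the early edges of sinks with $k=h$. Those with $j=n$ carry at most one in total. For each $j<n$, they carry at most
$$
\sum_\ell u_{(h,\ell)}(\tau_{n-1})+|G|/n,
$$
because source $(j,h_j)$ has demand at most $|G|/n$ after $\tau_{n-1}$. Since $h_n$ is independent of $\mathcal F_{\tau_{n-1}}$,
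$$
\mathbb E\sum_\ell u_{(h,\ell)}(\tau_{n-1})\le\mathbb E\sum_{k,\ell}\mathbf 1_{\{k_n=h_n\}}u_{(k,\ell)}(\tau_{n-1})\le\frac1n .
$$
So this group carries at most $1+(n-1)\cdot\frac2n\le3$ in expectation.

The expected total flow is therefore at most $n\mathbb P(H^c)+8\le n/2+9$. Expected revenue is at most $\frac14+\frac9{2n}$ on average over $h$, and hence for some $h$. Take $n$ large. ∎

### 5.4. Arbitrary variances

Theorem 3.3(iii) shows that $\kappa$ cannot be improved against the fluid bound. Without Assumption 2.2, the same is true against the smaller hindsight benchmark.

**Theorem 5.3.** *For every $\epsilon>0$, there is an instance satisfying Assumption 2.1 on which every online policy, even one that knows the demand law, earns at most $(\kappa+\epsilon)J^{\rm UB}$ in expectation. Thus scheme M has the best possible worst-case ratio for this class.*

*Proof.* Take $n$ sources with $X_{j,t}=\sigma_j(t)Z_j$, where the $Z_j$ are independent standard normals. Each $\sigma_j\ge0$ is continuous, has integral one, and is positive exactly on $(\frac{j-1}n,\frac jn)$. Then $D_j=Z_j^+$.

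Create a sink for every nonzero vector $d\in\{0,\frac1n,\frac2n,\dots\}^n$ with $\max_jd_j\le\sqrt n$ and $\sum_jd_j\le cn$. Whenever $d_j>0$, join source $j$ to sink $d$ by an edge of size $d_j$ and price $1/n$.

*Hindsight.* Round each $\min\{D_j,\sqrt n\}$ down to the grid. Then lower coordinates in steps of $1/n$ until their sum is at most $cn$. Filling the resulting sink earns at least
$$
\min\Big\{\frac1n\sum_j\min\{D_j,\sqrt n\},\ c\Big\}-\frac1n .
$$
By the law of large numbers, $J^{\rm UB}\ge c-o(1)$.

*Online policies.* Put $C_j=\sum_dd_ju_d(\frac{j-1}n)$. This is independent of $Z_j$, and (5) gives $\sum_jC_j\le cn$. The flow from source $j$ is at most
$$
\min\Big\{D_j,\sum_dd_ju_d(\tfrac jn)\Big\}\le\min\{D_j,C_j\}+\sqrt n\sum_d\big(u_d(\tfrac jn)-u_d(\tfrac{j-1}n)\big).
$$
The function $\psi(q)=\mathbb E\min\{Z^+,q\}$ is increasing and concave. Summing over $j$ and using (5), we bound expected revenue by
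$$
\frac1n\sum_j\mathbb E\psi(C_j)+\frac1{\sqrt n}\le\psi(c)+\frac1{\sqrt n}=\kappa c+\frac1{\sqrt n}.
$$
Take $n$ large. ∎

## 6. Conclusion

For constant drifts and concave variances, reoptimization has worst-case ratio exactly $\rho$. A change of pace improves on this and comes within one percent of the best possible guarantee against the fluid bound. Three questions remain.

(i) *The hindsight benchmark.* For constant drifts and concave variances, the best ratio lies between $0.418$ and $1/2$. By Theorem 3.3(iii)–(iv), passing $\kappa$ requires both an analysis that avoids the fluid bound and more than a different fixed pace in P.

(ii) *Small networks.* The instances of §5 have very many resources. Better guarantees may hold when $K$ is fixed, although they cannot hold for R itself.

(iii) *Low volatility.* We do not know whether one scheme can combine the guarantee of P with the optimality of R at vanishing volatility.

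## Appendix A. Proofs for §2

*Proof of Lemma 2.1.* Suppose that $q\le F(u_0)$. Then $\min\{F,q\}\ge\min\{H,q\}$ for $u\le u_0$, and both sides equal $q$ for $u>u_0$. Suppose instead that $q>F(u_0)$. Then $(F-q)^+\le(H-q)^+$ everywhere. Take expectations and subtract from the common mean. ∎

*Proof of Lemma 2.2.* We drop the source index.

(i) If $\lambda_t=0$, the two variables have the same law. Otherwise, compare $F(z)=(\lambda_t+\sigma_tz)^+$ with $H(z)=(m_t/c)z^+$. Both have mean $m_t$ at $z=Z$, and $m_t/c>\sigma_t$. The difference $F-H$ is nonnegative for $z\le0$ and equals $\lambda_t-(m_t/c-\sigma_t)z$ for $z\ge0$. So Lemma 2.1 applies.

(ii) The map $\sigma\mapsto\mathbb E(\lambda+\sigma Z)^+$ is even and convex, hence nondecreasing for $\sigma\ge0$. This gives $m_s\le m_t$. Concavity of the variance and $\sigma_0^2\ge0$ give $\sigma_t\le k\sigma_s$, where $k=\sqrt{t/s}\ge1$. Therefore $m_t\le\mathbb E(k\lambda+k\sigma_sZ)^+=km_s$. ∎

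## Appendix B. Proofs for §3.3

*Proof of Lemma 3.1.* Offered flows are within $\epsilon_N$ of the plans. So their total value tends to $\int_0^1r$, and their total load on resource $k$ is at most $x_{k,0}+o(1)$. The load offered to $k$ after it is exhausted is therefore $o(1)$. The same is true of the flow then offered to each edge with $A_{k,e}>0$. Summing over the finitely many edges and resources shows that the unpaid flow has value $o(1)$. ∎

*Proof of Lemma 3.2.* First ignore exhaustion. Consumption during interval $j$ is $(Ay^j-\delta_j)/N$, with $|\delta_j|\le\epsilon_NA\mathbf 1$. Hence
$$
(1-t_{j+1})b_{j+1}=(1-t_j)b_j-(Ay^j-\delta_j)/N,
$$
which is (2). Since $Ay^j\le b_j$, induction gives
$$
b_j\ge x_0-\frac{\epsilon_NA\mathbf 1}{1-\tau}\qquad(t_j\le\tau).
$$
For large $N$ this is positive at every step, so no resource is exhausted at these times. Running the argument with $(1+\tau)/2$ in place of $\tau$ covers all of $[0,\tau]$.

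Each interval within $[0,\tau]$ earns at least $\big(V(\Lambda_{t_j},b_j)-\epsilon_N\sum_ep_e\big)/N$. Monotonicity and continuity of $V$ give $\liminf_NJ_N^{\rm R}\ge\int_0^\tau V(\Lambda_t,x_0)\,dt$. Let $\tau\to1$. ∎

## Appendix C. The constants

Put $\mu=2c/3$, so that $\frac32\sqrt t\,\xi=\sqrt t\,Z^+/\mu$. For $x>0$,
$$
\int_0^1\mathbb P(\sqrt t\,Z>x)\,dt=\mathbb E\big[(1-x^2/Z^2)\mathbf 1_{\{Z>x\}}\big]=(1+x^2)\bar\Phi(x)-x\varphi(x).
$$
An antiderivative of the right side is $(x+x^3/3)\bar\Phi(x)-(x^2+2)\varphi(x)/3$. Averaging over $[0,\mu]$ gives
$$
\rho=1+\Big(1+\frac{\mu^2}3\Big)\bar\Phi(\mu)-\frac{\mu^2+2}{3\mu}\varphi(\mu)=0.40506\ldots.
$$

Integrating the alternating Taylor bounds for $\varphi$ twice gives $g(r)\ge\frac12-\frac r{4\pi}$ and
$$
-\frac{r^5}{1920\pi^3}\le g(r)-\Big(\frac12-\frac r{4\pi}+\frac{r^3}{96\pi^2}\Big)\le0 .
$$
Hence $0.42146<\kappa<0.42148$ and $g(25/24)>0.41827$. In Theorem 4.1, $\beta/2=11/46>0.239$, and
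$$
\nu g(25\nu/24)\ge\frac{12}{23}\Big(\frac12-\frac{25}{184\pi}\Big)>0.2383 .
$$

## References

[1] Aouad A, Ma W (2022) A nonparametric framework for online stochastic matching with correlated arrivals. arXiv:2208.02229.

[2] Babaioff M, Immorlica N, Kleinberg R (2007) Matroids, secretary problems, and online mechanisms. *Proc. 18th ACM-SIAM Sympos. Discrete Algorithms*, 434–443.

[3] Balseiro S, Kroer C, Kumar R (2023) Online resource allocation under horizon uncertainty. *Proc. ACM SIGMETRICS*.

[4] Balseiro S, Lu H, Mirrokni V (2023) The best of many worlds: Dual mirror descent for online allocation problems. *Oper. Res.* 71(1):101–119.

[5] Bateni MH, Chen Y, Ciocan DF, Mirrokni V (2022) Fair resource allocation in a volatile marketplace. *Oper. Res.* 70(1):288–308.

[6] Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* 66(7):2993–3009.

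[7] Chen Y, Farias VF (2013) Simple policies for dynamic pricing with imperfect forecasts. *Oper. Res.* 61(3):612–624.

[8] Ciocan DF, Farias V (2012) Model predictive control for dynamic resource allocation. *Math. Oper. Res.* 37(3):501–525.

[9] Cooper WL (2002) Asymptotic behavior of an allocation policy for revenue management. *Oper. Res.* 50(4):720–727.

[10] Jasin S, Kumar S (2012) A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* 37(2):313–345.

[11] Karlin S, Novikoff A (1963) Generalized convex inequalities. *Pacific J. Math.* 13(4):1251–1279.
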